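# Tensor Completion without the Low Rank Assumption: Minimax Excess Risk and the Computational Price of Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$th order tensor of multilinear rank $r$ can be estimated from noisy entries at the minimax rate, in polynomial time, once its singular values pass a threshold. We ask what becomes of this threshold when the tensor is arbitrary and the low rank tensor is only an approximation to it. We give a polynomial-time estimator whose error exceeds the approximation error, with leading constant one, by only the minimax rate $rd/n$. This holds whenever the singular values of the approximation pass a new threshold. For $r$ up to a small power of the side length $d$, the new threshold agrees with the old one, up to logarithms, if $k\le7$. From order eight on, and for large enough samples, it is larger by an explicit power of $r$. A matching low-degree lower bound indicates that this power cannot be avoided.

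## 1 Introduction

Let $T\in\mathbb R^{d\times\cdots\times d}$ be a tensor of order $k\ge3$. We observe $n$ independent pairs $(Y_i,\omega_i)$ distributed as
$$Y=T(\omega)+\xi,\tag{1}$$
with $\omega$ uniform on $[d]^k$. We fix the scale by assuming $\|T\|_\infty\le1$ and $\mathbb E(e^{u\xi}\mid\omega)\le e^{u^2/2}$ for all real $u$. Let $\Theta(r)$ be the set of tensors whose multilinear ranks are at most $r$. Let $\Lambda_{\min}(A)$ be the least nonzero singular value among the $k$ flattenings of $A$.

Xia, Yuan and Zhang (2017) showed that if $T\in\Theta(r)$, power iterations from a spectral start estimate $T$ with mean squared error $(rd+r^k)/n$, up to a logarithm, and that this rate is minimax. Suppose that $n$ exceeds $d^{k/2}$ by a power of $d$, and that the rank, condition number and spikiness of $T$ are at most a small power of $d$. Up to logarithms, their requirement then reads
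$$\Lambda_{\min}^2(T)\ \ge\ \eta:=d^{3k/2}/n.\tag{2}$$
The rank does not appear in it.

Tensors met in practice are seldom of low rank. The MRI tensor in that paper, for instance, is projected to low rank before the experiment begins. So let $T$ be arbitrary and let $A\in\Theta(r)$ be an approximation to it, such as the best one. *How large must $\Lambda_{\min}(A)$ be for a polynomial-time estimator to satisfy*
$$d^{-k}\|\hat T-T\|_F^2\le d^{-k}\|A-T\|_F^2+O_p(rd/n)\ ?\tag{3}$$
The leading constant one matters, because the approximation error does not shrink with $n$. It is not evident that any size suffices. Finding the best $A$ is NP-hard (Hillar and Lim, 2013). Higher order SVD and the power iterations started from it can lose a factor $k$ even when $T$ is known exactly (Fahrbach and Ghadiri, 2025).

For matrices, Koltchinskii, Lounici and Tsybakov (2011) proved (3) up to a logarithm. Applied to a flattening of $T$, their result gives the remainder $r^{\lfloor k/2\rfloor}d^{\lceil k/2\rceil}/n$. The closest work on tensors is by Foster and Risteski (2019). For $k=3$ they obtain leading constant one with a remainder of about $r^2d^{3/2}/n$, against orthogonal tensors of CP rank $r$. Kumar et al. (2025) reach the minimax variance term for fully observed third order tensors, but they need a singular value gap for $T$ and lose a constant factor on the approximation error.

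We answer the question for every order. Write $n=\lfloor d^{k/2+a}\rfloor$ with $0<a\le k/2$, and put
$$b=\min\{a,k/4\},\qquad s=\max\{2,\lfloor b\rfloor+1\},\qquad \tau_*=r^{s/2-1}\eta.\tag{4}$$
For $r$ up to a small power of $d$, we show that (3) is attainable in polynomial time once $\Lambda_{\min}^2(A)\ge\tau_*\,\mathrm{polylog}(d)$. No incoherence, condition number or spectral gap is assumed. With no condition on $A$, the remainder is $r^{s/2}d^{k/2}/n$ up to logarithms. As in the first two works above, the estimate itself may have large rank. Conversely, an estimator achieving (3) polynomially below $\tau_*$ would solve a testing problem on which all statistics of low degree fail.

For $n\ge d^{3k/4}$ the results are as follows, up to logarithms.

| order $k$ | threshold for $\Lambda_{\min}^2(A)$ | remainder for arbitrary $A$ |
|---|---|---|
| 3 to 7 | $\eta$ | $r\,d^{k/2}/n$ |
| 8 to 11 | $r^{1/2}\eta$ | $r^{3/2}d^{k/2}/n$ |
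| 12 to 15 | $r\,\eta$ | $r^{2}d^{k/2}/n$ |

In general, misspecification raises the threshold (2) exactly when $k\ge8$ and $a\ge2$.

Informally, (4) arises as follows. A tensor of rank $r$ becomes visible in the Gram matrix of a flattening along $s\ge2$ modes once its squared norm exceeds $r^{s/2}\eta$. The rest of $T$ can hide it from all flattenings along $g$ modes, but needs squared norm about $\eta d^g$ to do so. Boundedness of $T$ caps this at $\eta d^a$. Beyond $\eta d^{k/4}$ hiding is futile, since linear shrinkage of the data then gains more than the hidden part is worth. So only $\lfloor b\rfloor$ modes can be masked.

Section 2 describes the estimator and Section 3 collects probabilistic bounds. The main results are stated in Section 4 and proved in Section 5. The lemmas are proved in the Appendix.

## 2 Methodology

### 2.1 Background and notation

Throughout, $k$ and $a$ are fixed, $d\to\infty$, and $r\le d^c$ for a sufficiently small $c=c(k,a)>0$. Constants $C$ depend only on $k$ and $a$. Put $\nu=d^k/n\ge1$, so that
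$$\eta=\nu d^{k/2},\qquad \nu^2\asymp\eta d^{-a},\qquad d^k\asymp\eta d^a.$$
The letter $\ell$ stands for a power of $\log d$ whose exponent depends only on $k,a$ and may vary between occurrences. In the algorithms, these exponents are chosen large enough in the order of use. We write $x\lesssim y$ for $x\le\ell y$. The abbreviation *w.h.p.* means with probability $1-o(1)$, and *w.o.p.* means with probability $1-O(d^{-K})$ for every $K$.

The spectral, Frobenius and matrix nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $S\subset[k]$, let $\mathcal M_S(X)$ be the $d^{|S|}\times d^{k-|S|}$ flattening of $X$. A matrix attached to the modes in $S$ acts on $X$ by multiplying $\mathcal M_S(X)$ on the left. The truncated higher order SVD (De Lathauwer et al., 2000) lies in $\Theta(r)$ and satisfies
$$\|X-\mathrm{HOSVD}_r(X)\|_F\le\sqrt k\,\min_{A\in\Theta(r)}\|X-A\|_F.\tag{5}$$

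A batch of $n'$ observations gives the unbiased estimate used by Xia et al.,
$$\bar T=\frac{d^k}{n'}\sum_iY_ie_{\omega_i}=T+W.$$
We call it a *copy* of $T$. Every copy comes from a fresh batch. Unless stated otherwise, $n'=\lfloor c_0n\rfloor$ for a small constant $c_0$.

We need a tractable upper bound on the spectral norm. The *realignment* of a $p^2\times p^2$ matrix is $H^\natural_{(i,i'),(j,j')}=H_{(i,j),(i',j')}$. For a $p\times p\times p'$ tensor $G$ with $p^2\times p'$ flattening $\underline G$, set
$$\|G\|_\diamond^2=\max\{\langle\underline G\,\underline G^\top,\Gamma\rangle:\ \Gamma\succeq0,\ \operatorname{tr}\Gamma\le1,\ \|\Gamma^\natural\|_*\le1\}.$$
This is a version of the certificates of Hopkins, Shi and Steurer (2015) and Barak and Moitra (2016). It is a norm, computable by semidefinite programming. We have $\|G\|\le\|G\|_\diamond\le\|G\|_F$, the first inequality by taking $\Gamma=xx^\top\otimes yy^\top$. If $p'=1$, then $\|G\|_\diamond=\|G\|$. For a cubic tensor of any order, we split the modes into two equal groups and a third group of at most one mode, unless another grouping is specified.

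### 2.2 Estimation via alternating projections

For modes $j\ne l$, let $[\Delta]_{jl}$ be the least number such that
$$\|(F_1\otimes\cdots\otimes F_k)^\top\Delta\|_F^2\le[\Delta]_{jl}^2\,\|F_jF_j^\top\|_F\,\|F_lF_l^\top\|_F$$
for all matrices $F_i$ with $d$ rows, at most $r$ columns and $\|F_i\|\le1$. This is a norm. Bounding each entry on the left gives
$$[\Delta]_{jl}^2\le r^k\|\Delta\|^2\le r^k\|\Delta\|_\diamond^2.\tag{6}$$
A compact convex set $\mathcal K$ is *$\tau$-narrow* if $[X-X']_{jl}^2\le\tau$ for all $X,X'\in\mathcal K$ and all $j\ne l$.

The first algorithm turns a narrow confidence set for $T$ into an estimate. It combines approximate projections, as in Hegde, Indyk and Schmidt (2015), with the tangent spaces of Kressner, Steinlechner and Vandereycken (2014).

**Algorithm 1** (input $\mathcal K$). Set $A_0=0$ and $m=\lceil\log_2n\rceil$. For $t=1,\dots,m$:

1. Let $P_j$ and $Q_j$ project onto the column and row spaces of $\mathcal M_j(A_{t-1})$. Put $P_{-j}=\bigotimes_{l\ne j}P_l$ and $\mathcal P=\bigotimes_jP_j+\sum_jP_j^\perp\otimes Q_j$.
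2. Draw a copy $\bar T_t=T+W_t$ from $\lfloor c_0n/(m+1-t)^2\rfloor$ observations.
3. Let $X_t'$ minimize $\|\mathcal P^\perp X\|_F$ over the $X\in\mathcal K$ with $\max_j\|\mathcal M_j(X-\bar T_t)P_{-j}\|^2\le\eta$.
4. Put $X_t=\mathcal P\bar T_t+\mathcal P^\perp X_t'$ and $A_t=\mathrm{HOSVD}_r(X_t)$.

Return $\bar X=\sum_t2^tX_t/\sum_t2^t$.

Since $Q_j\preceq P_{-j}$, the operator $\mathcal P$ is an orthogonal projection of rank at most $r^k+krd\le Crd$.

### 2.3 Constructing a narrow confidence set

Let $|S|=s$. Regard a $d^s\times d^s$ matrix $H$ as a tensor of order $s$ and side $d^2$, by pairing the row and column indices of each mode. This defines $\|H\|_\diamond$, which equals $\|H^\natural\|$ when $s=2$, and a dual norm $\|H\|_\diamond^*\ge\|H\|_F$. Let $H^{(1)}$ be the $d\times d^{2s-1}$ rearrangement of $H$ whose rows are indexed by the row index of the first mode of $S$. Define
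$$\mathcal X=\{\Gamma\succeq0:\ \operatorname{tr}\Gamma\le r^{s/2},\ \|\Gamma\|_\diamond^*\le1,\ \|\Gamma^{(1)}\|_*\le\sqrt r\},$$
$$h(H)=\max_{\Gamma\in\mathcal X}\langle H,\Gamma\rangle,\qquad\psi_S(\Delta)^2=h\big(\mathcal M_S(\Delta)\mathcal M_S(\Delta)^\top\big).$$
The set $\mathcal X$ contains $\bigotimes_{i\in S}F_iF_i^\top/\|F_iF_i^\top\|_F$ for all nonzero $F_i$ as above, and $\|F_iF_i^\top\|_F\le\sqrt r$. Hence $\psi_S$ is a norm, and
$$[\Delta]_{jl}^2\le r^{s/2-1}\psi_S(\Delta)^2\qquad(j,l\in S).\tag{7}$$

Call an operator $K$ on tensors *thin* if $0\preceq K\preceq\Sigma\otimes I$, where $\Sigma\preceq I$ acts on a set $S'$ of modes with
$$|S'|\le k/2,\qquad k-|S'|\ \text{even},\qquad\operatorname{tr}\Sigma\le d^{|S'|-\epsilon_0}.$$
Here $\epsilon_0>0$ is a small constant depending on $k$ and $a$. Let $\|\cdot\|_{\diamond,K}$ be the norm $\|\cdot\|_\diamond$ with $S'$ as the third group.

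We will split the residual of a pilot estimate into a part that is small in $\psi_S$ and a thin part, on which the noise is weak.

**Algorithm 2.**

1. Run Algorithm 1 on $\{X:\|X-\bar T\|_\diamond^2\le\ell\eta\}$. Let $T_0$ be the Euclidean projection of the output onto
$$\{X:\ \|X\|_\infty\le2,\ \ \|\mathcal M_S(X-\bar T)\|^2\le\ell\nu d^{k-|S|}\ \text{ for }1\le|S|\le k/2\}.$$
Write $R=T-T_0$. A copy of $R$ is $\bar R=\bar T-T_0=R+W$.
2. Let $D_0$ be a copy of $R$, and put $J=\ell r^k\eta d^b$.
3. For each $S$ of size $s$, compute a *filter* $L_S$ and a tensor $D_S$ as described below. The operator $I-L_S$ is a sum of at most two thin operators $K$.
4. Draw a copy $\bar R$. Let $T_1$ be the output of Algorithm 1 on
$$\mathcal K=\bigcap_{|S|=s}\Big(T_0+(I-L_S)\bar R+\{\Delta:\psi_S(\Delta)^2\le\ell\eta\}+\sum_K\{\Delta:\|\Delta\|_{\diamond,K}^2\le\eta/r^k\}\Big).$$
5. Return the orthogonal projection $\hat T$ of a last copy of $T$ onto the span of $T_0,T_1,D_0$ and the $D_S$.

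If a program is infeasible, the corresponding output is set to zero.

Two copies of $R$ give the estimate $\hat N_S=\mathcal M_S(\bar R)\mathcal M_S(\bar R')^\top$ of $N_S=\mathcal M_S(R)\mathcal M_S(R)^\top$. For $|S|=1$ this is a decoupled form of the U-statistic of Xia et al. There are three filters, and $D_S=0$ except in Case II.

*Case I: $b<1$.* Here $S=\{j,l\}$. Let $\Pi_j$ project onto the top $\lfloor d^{(1+b)/2}\rfloor$ left singular vectors of $\hat N_j$, and define $\Pi_l$ likewise. Put $L_S=\Pi_j^\perp\otimes\Pi_l^\perp$, so that $I-L_S=\Pi_j\otimes I+\Pi_j^\perp\otimes\Pi_l$.

*Case II: $b\ge1$ and $k\in\{4,5\}$.* Again $s=2$. Put $\beta=\ell\eta$. Let $H^\natural$ be the part of the SVD of $\hat N_S^\natural$ with singular values above $2\beta$. Let $\Pi$ project onto the top $\lfloor d^{3/4}\rfloor$ left singular vectors of $H^{(1)}$. Put $L_S=\Pi^\perp\otimes I$, and $D_S=H\bar R$ for a new copy $\bar R$.

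*Case III: $b\ge1$ and $k\ge6$.* Draw $\bar M=\mathcal M_S(\bar R)$ and $n'$ further observations. Put $\sigma^2=\ell d^{3k-s}$ and $H_0=0$. For $t=1,\dots,n'$:

- Let $\Gamma_t$ be the average of $\arg\max_{\Gamma\in\mathcal X}\langle H_{t-1}+\sigma G,\Gamma\rangle$ over $n^2$ independent standard Gaussian matrices $G$.
- Let $L_t$ project onto the eigenvectors of $\Gamma_t$ with eigenvalues at most $\eta/J$.
- Put $Z_t=d^k(Y_t-T_0(\omega_t))\mathcal M_S(e_{\omega_t})\bar M^\top$ and $H_t=H_{t-1}+L_tZ_tL_t$.

Finally put $L_S=\sum_tL_t/n'$. The rule for $\Gamma_t$ is "follow the perturbed leader" (Kalai and Vempala, 2005; Abernethy et al., 2014). Playing a filter against an online learner is also a device of robust mean estimation (Dong, Hopkins and Li, 2019).

All sets above are built from tractable norm balls by a bounded number of polars, sums and intersections. The ellipsoid method therefore solves every program in polynomial time (Grötschel, Lovász and Schrijver, 1988). On the events used below, $T$ is feasible with inverse polynomial slack, and inverse polynomial optimization errors are absorbed by the remainder terms. We suppress them.

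## 3 Preliminary Bounds

Replacing $\xi$ by $\xi\mathbf 1\{|\xi|\le\log d\}$ leaves the data unchanged w.o.p. It moves the conditional mean $T$ by less than any power of $1/d$, which is negligible in Theorem 1. Since $T$ is arbitrary, for the upper bound we may and do assume
$$\|T\|_\infty\le2,\qquad|Y|\le2\log d,\qquad\mathbb E(Y^2\mid\omega)\le4.$$
The noise $W$ of a copy then has covariance at most $4(d^k/n')I$, and is a sum of independent centered terms of norm $\lesssim\nu$.

All dimensions and numbers of summands below are polynomial in $d$. The matrix Bernstein inequality (Tropp, 2012) implies that a sum $Z$ of independent centered matrices of norm at most $\rho$ satisfies
$$\|Z\|^2\lesssim\|\mathbb EZZ^\top\|+\|\mathbb EZ^\top Z\|+\rho^2\quad\text{w.o.p.}\tag{8}$$
Both expectations are monotone in the covariance of $Z$. So if $Z$ is $p\times p'$ with covariance at most $vI$, then
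$$\|Z\|^2\lesssim v(p+p')+\rho^2\quad\text{w.o.p.}\tag{9}$$

**Lemma 1.** *Let $G$ be a sum of independent centered $p\times p\times p'$ tensors of Frobenius norm at most $\rho$. Suppose that $\operatorname{Cov}(G)\preceq vI\otimes I\otimes\Sigma$, where $0\preceq\Sigma\preceq I$, $\operatorname{tr}\Sigma\le m$ and $m\ge1$. Then w.o.p.*
$$\|G\|_\diamond^2\lesssim v(m+p\sqrt m)+\rho^2.$$

**Lemma 2.** *Let $1\le|S|\le k/2$. Let $R$ be fixed, with $\|R\|_\infty\le4$ and $\|\mathcal M_S(R)\|^2\lesssim\nu d^{k-|S|}$. The following hold w.o.p.*

*(a) $\|\mathcal M_S(\bar R)\|^2\lesssim\nu d^{k-|S|}$, and every column of $\mathcal M_S(\bar R)$ has squared norm $\lesssim\nu d^{|S|}+\nu^2$.*

*(b) $\|\hat N_S-N_S\|\lesssim\eta$. If $|S|=2$, also $\|(\hat N_S-N_S)^\natural\|\lesssim\eta$.*

**Lemma 3.** *Let $G$ be a standard Gaussian $d^s\times d^s$ matrix. Put $\Phi(H)=\mathbb Eh(H+\sigma G)$ and $w_0=\mathbb Eh(G)$. Then $w_0\lesssim d^{s/2}$. Moreover, let $x_1,\dots,x_{n'}$ be adapted random matrices such that*
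$$\|x_t\|_F\le\sigma/\log d,\qquad \mathbb E_{t-1}\langle x_t,H\rangle^2\le\sigma^2\|H\|_F^2/n'\ \text{ for all }H.$$
*Their partial sums $H_t$ satisfy*
$$\mathbb Eh(H_{n'})\le3\sigma w_0+\sigma+\sum_t\mathbb E\langle\nabla\Phi(H_{t-1}),x_t\rangle.$$

## 4 Performance Bounds

### 4.1 General risk bound

Let $w(A,\lambda)\le r$ be the largest number, over $j$, of nonzero singular values of $\mathcal M_j(A)$ whose squares are below $\lambda$.

**Theorem 1.** *Fix $k\ge3$ and $0<a\le k/2$. There are $c,C>0$ such that the following holds for $r\le d^c$ and $\lambda=\tau_*\log^Cd$. For every $T$ in model (1) and every $u\ge1$, with probability at least $1-1/u-o(1)$, the output of Algorithm 2 satisfies*
$$\frac{\|\hat T-T\|_F^2}{d^k}\le\frac{\|A-T\|_F^2}{d^k}+Cu\,\frac{rd}{n}+\frac{\lambda\,w(A,\lambda)}{d^k}\qquad\text{for all }A\in\Theta(r).$$

**Corollary 1.** *Inequality (3) holds simultaneously for all $A\in\Theta(r)$ with $\Lambda_{\min}^2(A)\ge\lambda$. With no condition at all, w.h.p.*
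$$d^{-k}\|\hat T-T\|_F^2\le\min_{A\in\Theta(r)}d^{-k}\|A-T\|_F^2+\ell\,r^{s/2}d^{k/2}/n.$$

For example, a well conditioned $A$ with entries of constant size has $\Lambda_{\min}^2(A)\asymp d^k/r$. It meets the condition for every $a>0$, whatever $T-A$ may be.

### 4.2 Computational optimality

A statistic has *degree* at most $D$ if it is a sum of arbitrary functions of at most $D$ observations each (Brennan et al., 2021). This includes all U-statistics of order $D$ and all polynomials of degree $D$ in the entries of $\bar T$. Failure of statistics of superlogarithmic degree is standard evidence of computational hardness (Kunisky, Wein and Bandeira, 2019). It is not a proof of hardness for all polynomial-time algorithms.

In the next theorem $Y\in\{\pm1\}$ has mean $T(\omega)$, which is an instance of (1). Put $r_0=r$ if $b\ge1$, and $r_0=1$ otherwise.

**Theorem 2.** *Let $k,a,r$ be as in Theorem 1, and fix $0<\epsilon\le1/8$. There are priors $\pi_0,\pi_1$ on $\{\|T\|_\infty\le1/2\}$ with the following properties. Here $\mathbb P_i$ is the law of $2n$ observations under $\pi_i$.*

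*(i) Uniformly over statistics $f$ of degree at most $d^{\epsilon/(2k)}$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

*(ii) Under $\pi_1$ there is a random $A\in\Theta(r)$ such that w.h.p.*
$$\Lambda_{\min}^2(A)\ge d^{-2\epsilon}\tau_*,\qquad\|A\|_F^2\ge d^{-2\epsilon}r_0\tau_*.$$

*(iii) Suppose that an estimator based on $n$ observations satisfies, w.h.p. under $\pi_1$,*
$$\|\hat T-T\|_F^2\le\|A-T\|_F^2+\tfrac12\|A\|_F^2.$$
*Then a test computed in polynomial time from $\hat T$ and the other $n$ observations distinguishes $\mathbb P_0$ from $\mathbb P_1$ with error probability $o(1)$.*

Here $\|A\|_F^2\gg\nu rd$, so (iii) applies to any estimator achieving (3). In this sense the threshold $\tau_*$ is optimal up to $d^{o(1)}$, for all $k$ and $a$. When $b\ge1$, so is the remainder $r^{s/2}d^{k/2}/n$ in Corollary 1. We do not know the threshold for ranks beyond $d^c$, and we make no claim that Algorithm 2 is practical.

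## 5 Proofs

### 5.1 Analysis of Algorithm 1

**Proposition 1.** *Let $\mathcal K\ni T$ be a fixed $\tau$-narrow set, with $\tau\ge\eta$. There is a random $\zeta\ge0$ with $\mathbb E\zeta\le C\nu rd$ such that w.o.p.*
$$\|\bar X-T\|_F^2\le\|A-T\|_F^2+\zeta+C\tau\,w(A,C\tau)\qquad\text{for all }A\in\Theta(r).$$

*Proof.* By (9), $\|\mathcal M_j(W_t)P_{-j}\|^2\lesssim\nu(d+r^{k-1})+\nu^2$, which is polynomially smaller than $\eta$. So w.o.p. $T$ is feasible in every round, and we work on this event.

We may assume $\|A-T\|_F\le\|T\|_F$, since otherwise the claim follows from the case $A=0$. Thus $\|A\|_F^2\le16d^k$. Put $\rho_t=\|A-A_t\|_F$, $\lambda=C_1\tau$ with $C_1$ large, and $w=w(A,\lambda)$.

**The normal component of $A$.** Fix $t$, and write $\rho=\rho_{t-1}$ and $\Delta=T-X_t'$. Let the columns of $O_j$ be the left singular vectors of $\mathcal M_j(A)$ with nonzero singular values. Write $A=(\bigotimes_jO_j)A^\circ$. Since $P_j^\perp$ and $Q_j^\perp$ annihilate $\mathcal M_j(A_{t-1})$,
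$$\|P_j^\perp\mathcal M_j(A)\|_F\le\rho,\qquad\|\mathcal M_j(A)Q_j^\perp\|_F\le\rho,\qquad\|P_j^\perp O_j\|_F^2\le z:=w+\rho^2/\lambda.$$
The third bound follows from the first by separating the small singular values. Now expand
$$\mathcal P^\perp=\sum_jP_j^\perp\otimes(Q_j^\perp P_{-j})+\sum_{|S|\ge2}\ \bigotimes_{i\in S}P_i^\perp\otimes\bigotimes_{i\notin S}P_i.$$

Both $T$ and $X_t'$ are feasible, so $\|\mathcal M_j(\Delta)P_{-j}\|\le2\sqrt\eta$. The $j$th term of the first sum therefore contributes to $\langle\Delta,\mathcal P^\perp A\rangle$ at most
$$2\sqrt\eta\,\big\|(P_j^\perp O_j)\big(O_j^\top\mathcal M_j(A)Q_j^\perp\big)\big\|_*\le2\rho\sqrt{\tau z}.$$

For a term of the second sum, pick distinct $j,l\in S$. For $i\in\{j,l\}$, take the polar decomposition $P_i^\perp O_i=V_iE_i$ and set $F_i=V_iE_i^{1/2}$. Then $\|F_i\|\le1$ and $\|F_iF_i^\top\|_F\le\sqrt z$. For the other modes let $F_i$ be $P_i^\perp O_i$ or $P_iO_i$, according as $i\in S$ or not. The contribution of this term is
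$$\big\langle(F_1\otimes\cdots\otimes F_k)^\top\Delta,\ E_j^{1/2}E_l^{1/2}A^\circ\big\rangle.$$
The first factor has norm at most $\sqrt{\tau z}$, by narrowness. The second has squared norm $\langle E_jA^\circ,E_lA^\circ\rangle\le\rho^2$, because $\|E_iA^\circ\|_F=\|P_i^\perp\mathcal M_i(A)\|_F$. Adding all terms and taking $C_1$ large,
$$\langle\Delta,\mathcal P^\perp A\rangle\le2^{k+1}\rho\sqrt{\tau z}\le\frac{\rho^2}{32k}+C\tau w.\tag{10}$$

**Telescoping.** Put $\varepsilon_t=\|\mathcal PW_t\|_F$ and $y_t=\|X_t-A\|_F$. Optimality of $X_t'$ gives $\langle\Delta,\mathcal P^\perp X_t'\rangle\ge0$. Hence
$$\langle T-X_t,A-X_t\rangle=-\langle\mathcal PW_t,A-X_t\rangle+\langle\Delta,\mathcal P^\perp(A-X_t')\rangle\le\varepsilon_ty_t+\langle\Delta,\mathcal P^\perp A\rangle.$$
By (5), $\rho_t^2\le(1+\sqrt k)^2y_t^2\le4ky_t^2$. Using (10) and $2\varepsilon_ty_t\le2\varepsilon_t^2+y_t^2/2$, we get
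$$\|X_t-T\|_F^2-\|A-T\|_F^2=2\langle T-X_t,A-X_t\rangle-y_t^2\le2\varepsilon_t^2+C\tau w+\frac{\rho_{t-1}^2-2\rho_t^2}{16k}.$$
Average this with weights proportional to $2^t$. The last term telescopes and leaves at most $2^{-m}\rho_0^2/(8k)\le\nu$. By convexity, the claim holds with $\zeta=\nu+2\sum_t2^{t-m}\varepsilon_t^2$. Finally, $W_t$ is independent of $\mathcal P$, so $\mathbb E\varepsilon_t^2\le C\nu rd\,(m+1-t)^2$. ∎

### 5.2 Proof of Theorem 1

**The pilot.** By Lemma 1, $\|W\|_\diamond^2\lesssim\eta$ w.o.p. So the first set in Step 1 contains $T$, and by (6) it is $\ell r^k\eta$-narrow. The second set contains $T$ w.o.p. by (9), so projecting onto it does not increase the error. Proposition 1 and Markov's inequality show that w.h.p.
$$\|R\|_F^2\le\min_{A\in\Theta(r)}\|A-T\|_F^2+\delta,\qquad\delta=\ell r^{k+1}\eta,\tag{11}$$
and that $R$ satisfies the hypotheses of Lemma 2 for all $1\le|S|\le k/2$. We condition on such a pilot.

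Say that a tensor $D$ *wins* if $\langle R,D\rangle>\sqrt\delta\,\|D\|_F$. In that case, by (11), some point of the line $T_0+\mathbb RD$ is at least as close to $T$ as every $A\in\Theta(r)$.

**A large residual wins.** This step uses the linear shrinkage of James and Stein (1961). Lemma 2(a) with $|S|=1$ gives $\|D_0\|_F^2\lesssim\nu d^k$. By Chebyshev's inequality, w.h.p.
$$\langle R,D_0\rangle\ge\|R\|_F^2-\ell\sqrt\nu\,\|R\|_F.$$
So w.h.p. either $D_0$ wins or $\|R\|_F^2\lesssim\nu+\sqrt{\delta\nu d^k}\lesssim r^k\eta d^{k/4}$. We always have $\|R\|_F^2\le16d^k\le C\eta d^a$. Thus $D_0$ wins w.h.p. if $\|R\|_F^2>J$.

Suppose from now on that $\|R\|_F^2\le J$. We claim that for each $S$ of size $s$, w.h.p.,
$$D_S\ \text{wins}\qquad\text{or}\qquad\psi_S(L_SR)^2\lesssim\eta.\tag{12}$$

**Case I.** Let $q=\lfloor d^{(1+b)/2}\rfloor$. Since $\operatorname{tr}N_j\le J$, Lemma 2(b) and Weyl's inequality give
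$$\|\Pi_j^\perp\mathcal M_j(R)\|^2\le\|\Pi_j^\perp N_j\|\le J/q+2\|\hat N_j-N_j\|\lesssim\eta.$$
The same holds for $l$. Let $R_c$ run over the $d\times d$ slices of $L_SR$ in the modes $j,l$. Then
$$\psi_S(L_SR)^2\le\Big\|\sum_cR_c\otimes R_c\Big\|\le\Big\|\sum_cR_cR_c^\top\Big\|^{1/2}\Big\|\sum_cR_c^\top R_c\Big\|^{1/2}\lesssim\eta.$$
Both summands of $I-L_S$ are thin: take for $S'$ the mode carrying $\Pi_j$ or $\Pi_l$, and add one more mode if $k$ is even.

**Case II.** By Lemma 2(b) we may assume $\|(\hat N_S-N_S)^\natural\|\le\beta$. Then
$$\|(N_S-H)^\natural\|\le3\beta,\qquad\langle N_S,H\rangle\ge\|H\|_F^2-\beta\|H^\natural\|_*\ge\tfrac12\|H\|_F^2.$$
Put $\mu^2=\nu d^{k-2}$. Lemma 2(a) gives $\|D_S\|_F\lesssim\mu\|H\|_F$. Also
$$\langle R,D_S\rangle=\langle N_S,H\rangle+\langle H^\top R,W\rangle,$$
and w.h.p. the last term is $\lesssim\sqrt\nu\,\mu\|H\|_F$ in absolute value. If $D_S$ does not win, it follows that
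$$\|H\|_F^2\lesssim\delta\mu^2\lesssim r^{k+1}\eta^2d^{k/2-2}\le r^{k+1}\eta^2d^{1/2}.$$
Conjugation by $L_S=\Pi^\perp\otimes I$ does not increase the spectral norm of a realignment. So for $\Gamma\in\mathcal X$,
$$\langle L_SN_SL_S,\Gamma\rangle\le3\beta+\sqrt r\,\|\Pi^\perp H^{(1)}\|\le3\beta+\sqrt r\,d^{-3/8}\|H\|_F\lesssim\eta.$$
The operator $I-L_S=\Pi\otimes I$ is thin, as in Case I.

**Case III.** Here $b<s\le a+1\le2a$ and $s\le k/2-1$. These inequalities give
$$\nu d^s+\nu^2\le C\min\{d^{k-s},\ \eta/d\}.\tag{13}$$
Write $M=\mathcal M_S(R)$ and $\bar M=M+\mathcal M_S(W)$. Let $Q$ project onto the row space of $M$, which has dimension at most $d^s$. By (9) and (13), w.o.p. $r^{s/2}\|\mathcal M_S(W)Q\|^2\le\eta$. Condition on an $\bar M$ for which this bound and Lemma 2(a) hold.

We have $\mathbb EZ_t=M\bar M^\top$. By Lemma 2(a) and (13),
$$\|Z_t\|_F^2\lesssim d^{3k-s},\qquad\mathbb E\langle Z_t,H\rangle^2\le Cd^k\|H\bar M\|_F^2\lesssim d^{3k-s}\|H\|_F^2/n.$$
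Put $x_t=L_tZ_tL_t$, and let $\bar x_t=L_tM\bar M^\top L_t$ be its mean given $L_t$ and the past. With $\sigma^2=\ell d^{3k-s}$, both $(x_t)$ and $(\bar x_t-x_t)$ satisfy the hypotheses of Lemma 3. Moreover $\sigma(w_0+1)\lesssim d^{3k/2}=n\eta$.

Since $M=MQ$, every $\Gamma\in\mathcal X$ satisfies
$$\big|\langle\bar x_t-L_tN_SL_t,\Gamma\rangle\big|=\big|\langle\Gamma^{1/2}L_tM,\ \Gamma^{1/2}L_t\mathcal M_S(W)Q\rangle\big|\le\tfrac12\langle L_tN_SL_t,\Gamma\rangle+\tfrac12\eta.\tag{14}$$
This bound is deterministic, so the dependence of $L_t$ on $W$ does no harm.

By construction $\|L_t\Gamma_tL_t\|\le\eta/J$, and $\operatorname{tr}N_S\le J$. So (14) gives $\langle\bar x_t,\Gamma_t\rangle\le2\eta$. Also, $\Gamma_t$ averages $n^2$ unbiased estimates of $\nabla\Phi(H_{t-1})$, each of Frobenius norm at most one. Hence
$$\mathbb E\langle\nabla\Phi(H_{t-1}),x_t\rangle\le2\eta+\sigma/n.$$
Lemma 3 now yields $\mathbb Eh(\sum_tx_t)\lesssim n\eta$. It also yields $\mathbb Eh(\sum_t(\bar x_t-x_t))\lesssim n\eta$, since the linear terms vanish for martingale differences. The function $h$ is nonnegative and subadditive, so $h(\sum_t\bar x_t)\lesssim n\eta$ w.h.p.

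By (14) and convexity of $L\mapsto\|\Gamma^{1/2}LM\|_F^2$, for all $\Gamma\in\mathcal X$,
$$\langle L_SN_SL_S,\Gamma\rangle\le\frac1{n'}\sum_t\langle L_tN_SL_t,\Gamma\rangle\le\frac2{n'}\,h\Big(\sum_t\bar x_t\Big)+\eta\lesssim\eta.$$
Finally, $\operatorname{tr}(I-L_S)\le r^{s/2}J/\eta\le d^{s-(s-b)/2}$. So $I-L_S$ is thin, with $S'$ equal to $S$ or to $S$ plus one mode. This proves (12).

**Conclusion.** Let $\bar R=R+W$ be the copy in Step 4. For thin $K$, the covariance of $KW$ is at most $C\nu\,\Sigma\otimes I$. Lemma 1 gives, w.o.p.,
$$\|KW\|_{\diamond,K}^2\lesssim\eta\,(d^{-\epsilon_0/2}+d^{-a}).$$
For small $c$ this implies $\|KW\|_{\diamond,K}^2\le\eta/r^k$. For each $S$,
$$T=T_0+(I-L_S)\bar R+L_SR-\sum_KKW.$$
Hence w.h.p. either one of $D_0$ and the $D_S$ wins, or $T\in\mathcal K$.

Every pair of modes lies in some $S$, so (6) and (7) show that $\mathcal K$ is $\ell\tau_*$-narrow. When $T\in\mathcal K$, Proposition 1 therefore applies to $T_1$. In either case, the span $\mathcal V$ in Step 5 satisfies
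$$\operatorname{dist}(T,\mathcal V)^2\le\|A-T\|_F^2+\zeta+\lambda\,w(A,\lambda)\qquad\text{for all }A\in\Theta(r),$$
where $\zeta\ge0$ and $\mathbb E\zeta\le C\nu rd$. For the noise $W$ of the last copy,
$$\|\hat T-T\|_F^2=\operatorname{dist}(T,\mathcal V)^2+\|P_{\mathcal V}W\|_F^2,\qquad\mathbb E\|P_{\mathcal V}W\|_F^2\le C\nu.$$
Markov's inequality completes the proof. ∎

### 5.3 Proof of Theorem 2

Write $r$ for $r_0$, and put
$$g=\lfloor b\rfloor,\qquad\gamma=d^{-\epsilon}r^{(g+1)/2}\eta=d^{-\epsilon}r\tau_*,\qquad\theta=\gamma/r^k.$$
Note that $g+1\le k/2$ and $r^{(g+1)/2}\le r^g$.

**The priors.** Let $G_1,\dots,G_k$ be independent $d\times r$ matrices with $N(0,1/d)$ entries. Condition them on the event $\mathcal G$ that all singular values lie in $[1/2,2]$ and all rows have squared norm at most $r\log^2d/d$. This event holds w.h.p.

Put $H_j=G_jG_j^\top-(r/d)I$. Let $H_S$ act as $H_j$ on each mode $j\in S$ and as the identity elsewhere. Split
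$$\theta\bigotimes_jG_jG_j^\top=\theta\sum_{S\subset[k]}(r/d)^{k-|S|}H_S=\Sigma_{\rm low}+\Sigma,$$
where $\Sigma_{\rm low}$ collects the terms with $|S|\le g$. Then
$$\|\Sigma_{\rm low}\|\le v:=5^k\theta(r/d)^{k-g}=5^k\gamma r^{-g}d^{g-k}.$$
The inequalities $g\le a$ and $g\le k/4$ give, respectively,
$$v\le Cd^{-\epsilon},\qquad nv^2\le Cd^{-\epsilon}\gamma.\tag{15}$$

Let $A=(\bigotimes_jG_j)A^\circ$, where the core $A^\circ$ has independent $N(0,\theta)$ entries. Given the $G_j$, draw independently a mask $B\sim N(0,vI-\Sigma_{\rm low})$. Let $\tilde\pi_1$ be the law of $T=A+B$, which is a mixture of the laws $N(0,vI+\Sigma)$. Let $\tilde\pi_0=N(0,vI)$.

Under either law, and given the $G_j$, the entries have variance $\lesssim d^{-\epsilon}$. So the event $\mathcal B=\{\|T\|_\infty\le1/2\}$ fails with probability at most $\exp(-d^{\epsilon/2})$. Let $\pi_i$ be $\tilde\pi_i$ conditioned on $\mathcal B$.

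**Proof of (ii).** Each flattening of $A^\circ$ is an $r\times r^{k-1}$ Gaussian matrix. W.h.p. its least squared singular value is at least $\theta r^{k-1}/\log d$. Hence
$$\|A\|_F^2\ge r\Lambda_{\min}^2(A)\ge\gamma':=4^{-k}\gamma/\log d.$$

**Proof of (iii).** Let $U=\hat T/\|\hat T\|_F$, or $U=0$ if $\hat T=0$. Under $\pi_1$ we have $\langle A,B\rangle=O_p(\|A\|_F)$, so w.h.p.
$$\|T\|_F^2-\|A-T\|_F^2\ge\tfrac34\|A\|_F^2.$$
The hypothesis then gives $2\langle T,\hat T\rangle-\|\hat T\|_F^2\ge\gamma'/4$. Therefore $\langle T,U\rangle\ge\sqrt{\gamma'}/2$.

Under $\pi_0$, let $\mu$ be the posterior mean of $T$ given the first $n$ observations. The entries are independent under the posterior, so $\langle T,U\rangle\le\|\mu\|_F+O_p(1)$. Fix $\omega$, put $t=T(\omega)$, and let $T^-$ be $T$ with the sign of this entry reversed. The data laws under $T$ and $T^-$ have squared Hellinger distance at most $Ct^2/\nu$. By symmetry of the prior and Cauchy–Schwarz,
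$$\mathbb E\mu(\omega)^2=\tfrac12\mathbb E\big[t\big(\mathbb E_T\mu(\omega)-\mathbb E_{T^-}\mu(\omega)\big)\big]\le C\nu^{-1/2}(\mathbb Et^4)^{1/2}\big(\mathbb E\mu(\omega)^2\big)^{1/2}.$$
Thus $\mathbb E\|\mu\|_F^2\le Cnv^2=o(\gamma')$, by (15).

The other $n$ observations give a copy with $\langle\bar T,U\rangle=\langle T,U\rangle+O_p(\sqrt\nu)$, and $\nu=o(\gamma')$. So the test $\langle\bar T,U\rangle\ge\sqrt{\gamma'}/4$ succeeds.

**Proof of (i): reduction to Gaussian noise.** Let $f$ have degree at most $D\le d^{\epsilon/(2k)}$, with $\mathbb E_0f=0$. Then $F(T)=\mathbb E_Tf$ is a polynomial of degree at most $D$. Let $Z\sim N(0,\nu_0I)$ with $\nu_0=\nu/4$. Let $\tilde f$ be the polynomial, of the same degree as $F$, such that $\mathbb E_Z\tilde f(T+Z)=F(T)$. Its Hermite expansion gives
$$\mathbb E_Z\tilde f(T+Z)^2=\sum_m\nu_0^m\|\nabla^mF(T)\|_F^2/m!.$$

Fix $T\in\mathcal B$ and put $\phi_{i,\omega}=\mathbf 1\{\omega_i=\omega\}Y_i/(1+Y_iT(\omega))$. These variables are centered and orthogonal, with variances at most $2d^{-k}$. The likelihood ratio of $T+\Delta$ to $T$ is $\prod_i\big(1+\sum_\omega\Delta(\omega)\phi_{i,\omega}\big)$. Hence
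$$\partial_{\alpha_1}\cdots\partial_{\alpha_m}F(T)=\sum_{i_1,\dots,i_m\ \rm distinct}\mathbb E_T\big[f\,\phi_{i_1,\alpha_1}\cdots\phi_{i_m,\alpha_m}\big].$$
Let $f_m$ be the $m$th Hoeffding component of $f$ under $T$. The inequalities of Cauchy–Schwarz and Bessel give
$$\|\nabla^mF(T)\|_F^2\le(2n)^m\,m!\,(2d^{-k})^m\,\mathbb E_Tf_m^2.$$
Therefore $\mathbb E_Z\tilde f(T+Z)^2\le\mathbb E_Tf^2$ on $\mathcal B$.

Let $\|\tilde f\|_0$ be the $L^2$ norm of $\tilde f(T+Z)$ under $\tilde\pi_0$. By Gaussian hypercontractivity, $\mathcal B^c$ contributes at most $3^D\tilde\pi_0(\mathcal B^c)^{1/2}\|\tilde f\|_0^2$ to its square. So $\|\tilde f\|_0^2\le2\mathbb E_0f^2$.

Under $\tilde\pi_1$, the second moment of $\tilde f(T+Z)$ is at most $d^{CD}\|\tilde f\|_0^2$. Indeed, $\tilde f$ is a combination of at most $(d^k+1)^D$ Hermite polynomials that are orthonormal under the null. Each has second moment $d^{O(D)}$ under $\tilde\pi_1$, because $\|\Sigma\|\le d^C$.

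Since $D\log d=o(d^{\epsilon/2})$, conditioning on $\mathcal B$ changes the mean of $F(T)$ by $o(\|\tilde f\|_0)$ under either prior. It remains to show that
$$\big|\mathbb E_{\tilde\pi_1}\tilde f(T+Z)-\mathbb E_{\tilde\pi_0}\tilde f(T+Z)\big|=o(\|\tilde f\|_0).\tag{16}$$

**Proof of (i): the Gaussian calculation.** Let primes denote an independent copy of the $G_j$, and put $X=\Sigma\Sigma'/(v+\nu_0)^2$. The square of the left side of (16) is at most
$$\|\tilde f\|_0^2\sum_{1\le m\le D/2}\mathbb E\,[z^m]\det(I-zX)^{-1/2},\tag{17}$$
where $[z^m]$ extracts a Taylor coefficient; compare Bandeira et al. (2021). To verify this, note that the Hermite coefficients of $N(0,I+V)$ vanish in odd degree, and in degree $2m$ are homogeneous polynomials of degree $m$ in $V$. For small $V,V'$, the two likelihood ratios have inner product $\det(I-VV')^{-1/2}$. Comparing homogeneous parts and applying Cauchy–Schwarz gives (17).

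Put $K_j=G_jG_j^\top+2(r/d)I$ and $K=\theta\bigotimes_jK_j$. The operators $H_S$ commute and $|H_j|+(r/d)I\preceq K_j$. Hence $\Sigma=K^{1/2}VK^{1/2}$ for some $V$ with $\|V\|\le1$. Hölder's inequality for Schatten norms then gives
$$|\operatorname{tr}X^p|\le\chi^p\quad(p\ge1),\qquad\chi:=\nu_0^{-2}\Big(|\operatorname{tr}\Sigma\Sigma'|+\big(\operatorname{tr}(KK')^2\big)^{1/2}\Big).$$
Since $\det(I-zX)^{-1/2}=\exp\sum_pz^p\operatorname{tr}X^p/(2p)$, its $m$th coefficient is at most $\chi^m$ in absolute value. At the cost of a factor two, we may bound $\mathbb E\chi^m$ without conditioning on $\mathcal G$.

The trace $\operatorname{tr}\Sigma\Sigma'$ is $\theta^2$ times a sum, over pairs $S,S'$ of size above $g$, of products of $k$ independent factors:

- A mode outside $S\cup S'$ contributes $r^2/d$.
- A mode in $S\cup S'$ contributes $\langle H_j,H_j'\rangle$, $(r/d)\operatorname{tr}H_j$ or $(r/d)\operatorname{tr}H_j'$. Each has $L^2$ norm at most $2r/d$, because $\mathbb E\langle H_j,H_j'\rangle^2=2(d+1)r^2/d^3$ and $\mathbb E(\operatorname{tr}H_j)^2=2r/d$.

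Therefore
$$\|\operatorname{tr}\Sigma\Sigma'\|_{L^2}\le C\theta^2r^{2k-g-1}d^{-k}=C\gamma^2r^{-(g+1)}d^{-k}.$$

Next, $K_j=E_jE_j^\top$ with $E_j=[\,G_j,\ \sqrt{2r/d}\,I\,]$. So $\operatorname{tr}(K_jK_j')^2$ is the fourth power of the Schatten 4-norm of $E_j^\top E_j'$. Bounding its four blocks separately,
$$\mathbb E\operatorname{tr}(K_jK_j')^2\le C\big(r\,\mathbb E\|G_j^\top G_j'\|^4+r(r/d)^2\,\mathbb E\|G_j\|^4+d(r/d)^4\big)\le Cr^3/d^2.$$
Thus $\mathbb E\operatorname{tr}(KK')^2\le C\gamma^4r^{-k}d^{-2k}$.

The two traces are Gaussian polynomials of degrees at most $4k$ and $8k$. Hypercontractivity and $g+1\le k/2$ give
$$\|\chi\|_{L^m}\le Cm^{2k}\,\frac{\gamma^2}{\nu^2d^k\,r^{g+1}}=Cm^{2k}d^{-2\epsilon}.$$
For $m\le D$ this is at most $Cd^{-\epsilon}$. So the sum in (17) is $o(1)$, which proves (16). ∎

## References

- Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
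- Bandeira, A., Banks, J., Kunisky, D., Moore, C. and Wein, A. (2021). Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*.
- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21.
- Dong, Y., Hopkins, S. and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.
- Fahrbach, M. and Ghadiri, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.
- Foster, D. and Risteski, A. (2019). Sum-of-squares meets square loss: fast rates for agnostic tensor completion. arXiv:1905.13283.
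- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Hegde, C., Indyk, P. and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inform. Theory* 61.
- Hillar, C. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM* 60.
- Hopkins, S., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.
- James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71.
- Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.
- Kressner, D., Steinlechner, M. and Vandereycken, B. (2014). Low-rank tensor completion by Riemannian optimization. *BIT* 54.
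- Kumar, S., Luo, X., Xu, H., Madrid Padilla, C. M., Madrid Padilla, O. H. and Wang, D. (2025). Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382.
- Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Xia, D., Yuan, M. and Zhang, C.-H. (2017). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. arXiv:1711.04934.

## Appendix

### A Proof of Lemma 1

By scaling, take $v=1$. Write $G=\sum_iZ_i$. Let $\Psi(X,X')=\sum_cX_c\otimes X_c'$, the sum running over the $p\times p$ slices. Separating the diagonal terms of $\underline G\,\underline G^\top$ gives
$$\|G\|_\diamond^2\le\Big\|\sum_i\underline Z_i\underline Z_i^\top\Big\|+\Big\|\sum_{i\ne i'}\Psi(Z_i,Z_{i'})\Big\|.$$
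The first sum has mean at most $mI$, summands of norm at most $\rho^2$, and variance parameter at most $m\rho^2$. By (8), its norm is $\lesssim m+\rho^2$.

The second sum equals $4\,\mathbb E_{\mathcal I}\Psi(G_{\mathcal I},G_{\mathcal I^c})$, where $\mathcal I$ is a uniformly random set of indices and $G_{\mathcal I}=\sum_{i\in\mathcal I}Z_i$. Fix $\mathcal I$. For a fixed tensor $X$, the covariance assumption gives
$$\mathbb E\,\Psi(G_{\mathcal I},X)\Psi(G_{\mathcal I},X)^\top\preceq pI\otimes\sum_{c,c'}\Sigma_{cc'}X_cX_{c'}^\top\preceq p\|\mathcal M_1(X)\|^2I.$$
The transposed product is bounded in the same way using $\mathcal M_2(X)$. These bounds also hold with the arguments of $\Psi$ exchanged. In addition, $\|\Psi(X,X')\|\le\|X\|_F\|X'\|_F$.

Two applications of (8), the first conditional on $Z_i$, now show that w.o.p.
$$\max_{i\in\mathcal I}\|\Psi(Z_i,G_{\mathcal I^c})\|^2\lesssim p\rho^2+\rho^4,\qquad\max_{j=1,2}\|\mathcal M_j(G_{\mathcal I^c})\|^2\lesssim pm+\rho^2.$$
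Condition on $G_{\mathcal I^c}$ and truncate the summands $\Psi(Z_i,G_{\mathcal I^c})$ at the first of these bounds. They are surely at most $d^C\rho^2$, so w.o.p. the truncation changes their conditional means negligibly. A third application of (8) gives, w.o.p.,
$$\|\Psi(G_{\mathcal I},G_{\mathcal I^c})\|^2\lesssim p^2m+p\rho^2+\rho^4\lesssim(p\sqrt m+\rho^2)^2.$$
This norm is also surely at most $d^C\rho^2$. So its expected excess over $\ell(p\sqrt m+\rho^2)$ is $O(d^{-K}\rho^2)$ for every $K$, uniformly in $\mathcal I$. Averaging over $\mathcal I$ and applying Markov's inequality finishes the proof. ∎

### B Proof of Lemma 2

Part (a) follows from (9), applied to $\mathcal M_S(W)$ and to each of its columns. For (b), write
$$\hat N_S-N_S=\mathcal M_S(W)\mathcal M_S(\bar R')^\top+\mathcal M_S(R)\mathcal M_S(W')^\top.$$
Condition on $\bar R'$ in the first term. By (a) and the hypotheses on $R$, each term is a sum of independent centered matrices of squared Frobenius norm $\lesssim\nu^2\eta\lesssim\eta^2$. Each term has covariance at most $\ell\nu^2d^{k-|S|}I$. Realignment only permutes entries, so it preserves both properties. Now (9) bounds the squared spectral norms by $\ell(\nu^2d^k+\eta^2)\lesssim\eta^2$. ∎

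### C Proof of Lemma 3

We have $h(G)\le\|G\|_\diamond\le\|G\|_F$. Truncate the entries of $G$ at $\log d$, and apply Lemma 1 with $m=p'\le d^2$ and $p\sqrt{p'}=d^s$. This gives $w_0\lesssim d^{s/2}$.

The function $\Phi$ is smooth and convex, with $\Phi\ge h$ and $\Phi(0)=\sigma w_0$. Since $\nabla h\in\mathcal X$ almost everywhere, Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\Phi(H)=\sigma^{-1}\mathbb E\langle G,\nabla h(H+\sigma G)\rangle\le w_0/\sigma.$$

For a matrix $E$ with $\|E\|_F=1$, the function $u\mapsto\Phi(H+\sigma uE)$ has the form $f*\varphi$. Here $\varphi$ is the standard normal density and $f$ is convex and $\sigma$-Lipschitz. So $f''$ is a positive measure of mass at most $2\sigma$. For $|u|\le1/\log d$ and all $y$,
$$\varphi(y-u)\le e\,\varphi(y)+e^{-(\log d)^2/4},$$
as one sees by treating $|y|\le\log d$ and $|y|>\log d$ separately. Integrate this against $f''$ and apply Taylor's formula. For $\|x\|_F\le\sigma/\log d$ we obtain
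$$\Phi(H+x)\le\Phi(H)+\langle\nabla\Phi(H),x\rangle+2\nabla^2\Phi(H)[x,x]+\sigma e^{-(\log d)^2/4}.$$
Take $H=H_{t-1}$ and $x=x_t$. The conditional mean of $\nabla^2\Phi(H_{t-1})[x_t,x_t]$ is at most $(\sigma^2/n')\operatorname{tr}\nabla^2\Phi(H_{t-1})\le\sigma w_0/n'$. Summing over $t$ proves the lemma. ∎
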